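\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Trees}{\mathcal{T}}
\newcommand{\Gglob}{\Gamma^{\mathrm{glob}}}
\newcommand{\Gloc}{\Gamma^{\mathrm{loc}}}
\newcommand{\OneSol}{\ensuremath{\mathrm{H}_1}}
\newcommand{\HTree}{\ensuremath{\mathrm{H}_{\mathrm{tree}}}}
\newcommand{\HAlt}{\ensuremath{\mathrm{H}_{\mathrm{alt}}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Simpler Proofs for the Complexity of Robust Interpretable Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small decision tree can replace an optimization algorithm by a rule that its
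users can follow. Goerigk, Hartisch and Merten studied such trees when an
adversary perturbs the observed costs. They proved that a single solution is an
optimal tree if the perturbation budget is large, and that choosing the
solutions at the leaves of a given tree is NP-hard for a budget of one.

We give simpler proofs of both theorems. Each proof exhibits one explicit
perturbation, and neither needs to determine the worst case. The conclusions
also become stronger: half of the budget suffices in the first theorem, which is
best possible for local budgets, and the hardness in the second holds in the
strong sense.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

People who have to carry out an optimized decision often want to know how it was
reached. An interpretable surrogate \cite{GH23} answers this question by design:
it is a shallow decision tree that inspects a few cost coefficients and returns
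a feasible solution. If these coefficients are observed with errors, however,
the user may arrive at a leaf that was meant for quite different costs.

Goerigk, Hartisch and Merten \cite{GHM24} model such errors by an adversary with
a limited budget. Their two theorems explain when branching stops being useful,
and why the problem remains difficult after the splits have been chosen. Both
proofs first derive an exact expression for the worst-case cost and then
minimize it. We show that this step can be avoided. To see that a tree is
expensive, one harmful perturbation is enough, and in both cases there is one
that can be written down directly.

\subsection{Motivating Example}

Suppose that one of three items must be selected, and that the samples are
\[
 \bm c_1=(0,4,4),\qquad \bm c_2=(4,0,3),\qquad \bm c_3=(4,4,0).
\]
Given an observation $\hat{\bm c}$, let the tree select item~1 if
$\hat c_1\le2$, otherwise item~2 if $\hat c_2\le 2$, and otherwise item~3.
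Without perturbations, its total cost is zero.

Now run the tree on the point $(2,2,2)$ in the middle of the data. It reads only
the first entry and selects item~1. An adversary who may change each sample by
two units can copy this entry into all three observations. Every sample then
receives item~1, at a total cost of $8$. The tree has been made to act like a
single solution, so it cannot beat the best single solution, which is item~3 at
cost $7$. We did not need to know which other leaves can be reached, or which
perturbation is the worst.

\subsection{Related Work}

Interpretable surrogates for optimization were introduced in \cite{GH23} and
extended to feature-based descriptions in \cite{GHMS24}. The robust model
studied here is due to \cite{GHM24} and uses a variant of budgeted uncertainty
\cite{BS04}. Perturbed observations have also been considered for classification
trees \cite{CZBH19}, and the complexity of tree policies with linear splits for
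integer programs is treated in \cite{GOSUV26}.

The closest work is \cite[Section~4]{GHM24}, which contains the only earlier
proofs of the two theorems that we know of. The first proof argues that every
sample can be sent to every leaf, rewrites the objective as a sum of maxima, and
exchanges sum and maximum. The second is a reduction from equal-cardinality
partition, in which two samples are tied to opposite leaves and a third can
move. We keep two ideas from these proofs: the comparison with a common leaf,
which is implicit in the exchange of sum and maximum, and the use of two tied
samples together with auxiliary items.

Our other ingredients are standard as well. That the entries read along one path
determine the output of a tree is the usual reason why certificate complexity is
at most decision tree depth \cite{BW02}. Encoding a graph by one scenario per
edge is a familiar device in robust optimization, see for example \cite{KZ14}.
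For hardness results on other robust selection problems with many scenarios, we
refer to \cite{KKZ13,Hen24}.

\subsection{Contribution and Structure of the Paper}

\paragraph{Contribution of this paper.}
We reprove both theorems of \cite{GHM24} for both uncertainty sets. For large
budgets, we follow a single path of the tree. This removes the reachability
argument, the reformulation of the objective, the exchange of sum and maximum,
and the assumption on the thresholds. It also halves the required budget. For
hardness, we reduce from independent set. The complementary weights and the
balancing of two cost expressions are replaced by the fact that an edge has two
ends, and the result improves to strong NP-hardness. The two proofs rely on no
outside result except the NP-completeness of independent set.

\paragraph{Course of the work.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:heuristics} the
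heuristics that appear in the statements. The proofs are in
Section~\ref{sec:complexity}, where theorems and corollaries carry the same
numbers as their counterparts in \cite{GHM24}. Section~\ref{sec:conclusion}
concludes.

\section{Robust Interpretable Surrogates}\label{sec:model}

We use the setting of \cite{GHM24} and write $[N]=\{1,\ldots,N\}$. Let
$\X\subseteq\mathbb R^n$ be the feasible set, and let
$\bm c_1,\ldots,\bm c_N\in\mathbb R^n$ be samples of the cost vector. Each inner
node of a \emph{univariate tree} tests a condition $\hat c_i\le\theta$ on the
observation $\hat{\bm c}$, and passes it to the left child if the condition
holds and to the right child otherwise. Each leaf holds an element of $\X$. Thus
a tree defines a map $T:\mathbb R^n\to\X$. Let $\Trees$ be the set of these
trees with depth at most $D$. In \cite{GHM24}, every threshold must lie within
the range of the sampled values of its item. Our results hold with or without
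this requirement.

The adversary adds a vector $\bm\xi_j\in\mathbb R^n$ to the observation of
sample $j$, while the true costs stay the same. The robust interpretable tree
problem is
\begin{equation}
 \min_{T\in\Trees}\ \max_{(\bm\xi_1,\ldots,\bm\xi_N)\in\U}\
 \sum_{j\in[N]}\bm c_j^\top T(\bm c_j+\bm\xi_j).
 \tag{RIT}\label{eq:rit}
\end{equation}
We call the inner maximum the \emph{worst-case cost} of $T$. The set $\U$ is
either the global or the local budgeted uncertainty set,
\begin{align*}
 \U_{glob}(\Gglob)&=\Bigl\{(\bm\xi_1,\ldots,\bm\xi_N):
   \sum_{j\in[N]}\|\bm\xi_j\|_1\le\Gglob\Bigr\},\\
 \U_{loc}(\Gloc)&=\Bigl\{(\bm\xi_1,\ldots,\bm\xi_N):
   \|\bm\xi_j\|_1\le\Gloc\ \ \forall j\in[N]\Bigr\}.
\end{align*}

\section{Heuristics}\label{sec:heuristics}

Three heuristics from \cite{GHM24} are relevant here. The baseline \OneSol{}
computes a minimizer of
\begin{equation}\label{eq:single}
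 \min_{\bm x\in\X}\ \sum_{j\in[N]}\bm c_j^\top\bm x,
\end{equation}
which is assumed to exist, and uses it for every observation. Any choice of
splits yields this surrogate if the minimizer is placed in all leaves. Its
worst-case cost is the value of \eqref{eq:single}.

The heuristic \HTree{} draws splits at random and computes the best leaf
solutions for them. The heuristic \HAlt{} starts in the same way and then
optimizes splits and leaf solutions in turn, until the two steps give the same
value. Both are restarted repeatedly and return the best tree found.

\section{Complexity}\label{sec:complexity}

We begin with large budgets. In \cite[Theorem~4.1]{GHM24}, the following
conclusion is obtained for $\Gglob>NDM$ and $\Gloc>DM$, respectively.

\begin{theorem}\label{thm:single}
Let $M=\max_{i\in[n]}(\max_{j\in[N]}c_{j,i}-\min_{j\in[N]}c_{j,i})$. For a
global budget $\Gglob\ge NDM/2$, and for a local budget $\Gloc\ge DM/2$, the
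surrogate found by \OneSol{} is optimal for Problem~\eqref{eq:rit}.
\end{theorem}

\begin{proof}
Let $\bm\mu$ be the center of the smallest axis-parallel box containing the
samples, so that $|c_{j,i}-\mu_i|\le M/2$ for all $j$ and $i$. On input
$\bm\mu$, a tree $T\in\Trees$ reads at most $D$ entries. Let the adversary copy
these entries of $\bm\mu$ into every observation. This takes at most $DM/2$ per
sample and is therefore within either budget. Every observation now follows the
same path as $\bm\mu$. The total cost is thus
$\sum_{j\in[N]}\bm c_j^\top T(\bm\mu)$, which is at least the
value~\eqref{eq:single} attained by \OneSol.
\end{proof}

The two consequences drawn in \cite{GHM24} extend to the smaller budgets. First,
\eqref{eq:single} is a linear problem over $\X$, and every such problem arises
in this way with $N=1$ and $M=0$.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:single}, Problem~\eqref{eq:rit} is
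computationally equivalent to minimizing a linear function over $\X$.
\end{cor}

Second, the surrogate of \OneSol{} is available for any choice of splits, so
each optimization over the leaf solutions reaches the optimal value.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:single}, both \HTree{} and \HAlt{}
return an optimal tree.
\end{cor}

We turn to the problem of choosing the leaf solutions when the budget is small.

\begin{definition}[Leaf Solution Assignment Problem, LSAP \cite{GHM24}]~\\
Given: samples $\bm c_1,\ldots,\bm c_N$, a feasible set $\X$, an uncertainty set
$\U$, and the splits of a univariate tree.

Task: place an element of $\X$ in each leaf so that the worst-case cost is
minimal.
\end{definition}

In the \emph{selection problem}, the feasible solutions are the sets of exactly
$p$ items, that is, $\X=\{\bm x\in\{0,1\}^n:\sum_{i\in[n]}x_i=p\}$. We reduce
from the independent set problem: given a graph $G=(V,E)$ and a positive integer
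$p\le|V|$, it is NP-complete to decide whether $G$ has $p$ pairwise non-adjacent
vertices \cite{GJ79}.

\begin{theorem}\label{thm:hard}
For both uncertainty sets, (LSAP) is strongly NP-hard for the selection problem,
even if the budget is $\Gamma=1$ and the tree has depth one.
\end{theorem}

\begin{proof}
Let $m=|E|$ and $L=m+3$. The items are the vertices of $G$ and a set $Z$ of $p$
further items, one of which is called $z$. There are two samples $\bm a$ and
$\bm b$ and one sample $\bm c_e$ for each edge $e$, as shown in
Table~\ref{tab:samples}. The only test of the tree is $\hat c_z\le 3/2$. Since no
entry can be changed by more than one, $\bm a$ always goes left and $\bm b$
always goes right. We claim that a worst-case cost of at most $m$ is possible if
and only if $G$ has an independent set of size~$p$.

\begin{table}[htb]
\centering
\caption{Item costs in the reduction.}\label{tab:samples}
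\begin{tabular}{c|c|cc}
 item & $v\in V$ & $z$ & $z'\in Z\setminus\{z\}$\\ \hline
 $\bm a$ & $L$ & $0$ & $0$\\
 $\bm b$ & $0$ & $L$ & $L$\\
 $\bm c_e$ & $1$ if $v\in e$, otherwise $0$ & $1$ & $0$
\end{tabular}
\end{table}

Given such a set $I$, place $Z$ in the left leaf and $I$ in the right leaf. Then
$\bm a$ and $\bm b$ cost nothing, and each of the $m$ edge samples costs at most
one in either leaf.

Conversely, let the worst-case cost be at most $m$. As $L>m$, sample $\bm a$
forces the left leaf to hold $Z$, and $\bm b$ forces the right leaf to hold a set
$I$ of $p$ vertices. Without perturbation, every edge sample goes left and costs
one, for a total of $m$. If $I$ contained both ends of an edge $e$, then adding
one to entry $z$ of $\bm c_e$ would send this sample right and raise the total to
$m+1$. Hence $I$ is independent.

The instance has polynomial size and all costs lie in $\{0,1,m+3\}$, so the
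hardness is strong.
\end{proof}

This completes the proofs of both theorems. We close with two remarks on their
scope, which are not needed for the arguments above.

\begin{remark}
The local bound $DM/2$ in Theorem~\ref{thm:single} is best possible for every
$D\ge1$. Take a selection problem with $p=1$, items $1,\ldots,D$, and one more
item for each $\bm t\in\{0,1\}^D$. There is one sample for each
$\bm s\in\{0,1\}^D$. In this sample, item $i$ costs $2s_i$, and item $\bm t$
costs one if $\bm t=\bm 1-\bm s$ and zero otherwise. Then $M=2$, and every single
item has positive total cost. Consider the tree that tests $\hat c_i\le1$ for
$i=1,\ldots,D$ and selects the item $\bm t$ for which $t_i=0$ exactly if the
$i$-th condition holds. To make a sample pay anything, the adversary must reverse
all $D$ answers, which takes at least one unit each. For $\Gloc<D=DM/2$, this
tree therefore has worst-case cost zero and beats \OneSol.
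\end{remark}

\begin{remark}
The reduction in \cite{GHM24} uses only three samples, although this is not part
of the theorem stated there. Up to scaling and the choice of constants, it is
the following variant of our instance. Let $|V|=2p$, and let $w_v$, $v\in V$, be
positive rational weights with sum one. It is NP-complete to decide whether some
set $I$ of $p$ elements has weight $w(I)=1/2$ \cite{GJ79}. Put $L=p+3$, change the
cost of $v$ in $\bm b$ to $1-w_v$, and replace the edge samples by one sample
with cost $2w_v$ on $v$, cost one on $z$, and cost zero elsewhere. A worst-case
cost of at most $p+1/2$ again forces the leaves to hold $Z$ and some
$I\subseteq V$. For such leaves, the two possible totals are $p+1-w(I)$ and
$p+w(I)$. Both are at most $p+1/2$ if and only if $w(I)=1/2$. This gives
NP-hardness, though not in the strong sense, for $N=3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

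We gave short proofs of the two theorems of Goerigk, Hartisch and Merten on
robust interpretable surrogates. With a large budget, the adversary can make all
samples look like the center of the data to the tree. With a budget of one, the
adversary can expose an edge inside a proposed independent set by moving one
sample. In neither case is it necessary to solve the adversary's problem.

The bound for local budgets is sharp, but we make no such claim for global
budgets. Determining the smallest global budget that always makes a single
solution optimal is a natural question for further research.

\end{document}
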